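\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\poly}{poly}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\normal}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Finish}{\mathsf{Finish}}
\newcommand{\Test}{\mathsf{Test}}
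\newcommand{\dd}{\,\mathrm d}

\title{A threshold theorem for diffusion models:\\ correcting score errors in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
A diffusion sampler calls a learned score at many noise levels, and each level adds to its error. Giapitzakis, Moitra, Risteski and Rohatgi showed that scores with $L^2$ error $\eps$ determine a target with Poincar\'e constant $K$ up to total variation distance $O(\eps\sqrt{1+\log K})$. They asked whether an efficient algorithm can attain this rate, with no term that grows with the horizon.

We show that score errors can be corrected at inference time, and that correction has a threshold, as in fault-tolerant computation. Suppose that the error is at most $\eps$ up to diffusion time $\frac12\log K+3$, and is merely below a \emph{universal constant} afterwards. Then, for every Poincar\'e target, any bounded statistic can be estimated in polynomial time with the optimal error $O(\eps\sqrt{1+\log K})$. For every log-concave target, the same error is attained in total variation by a polynomial-time sampler. Thus errors at high noise cost time but not accuracy. Under the same assumptions the usual sampler can have constant error even when $\eps=0$, and above a larger constant no algorithm succeeds. The total variation question for general Poincar\'e targets remains open.
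\end{abstract}

\section{Introduction}

A generative model that produces its output in many learned steps is a long computation made from unreliable parts. For Boolean circuits, von Neumann \cite{vN} showed that such a computation need not degrade with its length. Once each part fails with probability below a fixed constant, redundancy and majority votes remove errors as quickly as they appear. This paper proves a statement of that kind for diffusion models.

\subsection{Background and main questions}

Let $p$ be a distribution on $\RR^d$, and let $p_t$ be its law after time $t$ of the Ornstein--Uhlenbeck process. The diffusion sampler starts from a Gaussian at a horizon $T$ and simulates the reverse process, using estimates $\widehat s_t$ of the scores $\nabla\log p_t$. If each estimate has $L^2(p_t)$ error at most $\eps$, Girsanov's theorem bounds the resulting total variation error by $O(\eps\sqrt T)$ \cite{CCL}.

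Giapitzakis, Moitra, Risteski and Rohatgi \cite{GMRR} improved this when $p$ has Poincar\'e constant at most $K$, where $K\ge1$. Apart from initialization and discretization, their bound is
\begin{equation}\label{eq:source}
O\bigl(\eps\sqrt{1+\log K}+\eps^2T\bigr).
\end{equation}
They proved that the first term is necessary when $d\ge\log K$, and that an exhaustive search over distributions avoids the second. The second term matters because $T$ must grow with the dimension. For any fixed $\eps$, the bound \eqref{eq:source} becomes vacuous as $d\to\infty$. The first question below is the main problem left open in \cite{GMRR}.

\medskip\noindent\textbf{Question I.} Can a polynomial-time algorithm attain error $O(\eps\sqrt{1+\log K})$ for every $\eps$?

\medskip
Both \eqref{eq:source} and the guarantee for exhaustive search ask for accuracy $\eps$ at every noise level. A threshold theorem would ask for much less.

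\medskip\noindent\textbf{Question II.} Can one reach arbitrarily small error when the scores at all high noise levels have only a fixed constant accuracy?

\medskip
These scores cannot simply be ignored. At low noise, a single vector field can be extremely accurate for two distant Gaussians at once \cite{GTYZ}, and only the scores at high noise say which of them is the target.

\subsection{Our contributions}

Call $\widehat s$ \emph{$(\eps,\eta)$-accurate} if its $L^2(p_t)$ error is at most $\eps$ for $t\le\frac12\log K+3$ and at most $\eta$ for all later $t$. We assume no smoothness of $\widehat s$ and no tail bound on its error. Below, $\eta_0>0$ is a universal constant. Polynomial time means polynomial in $d$, $1/\eps$, $\log K$, and the second moment and Fisher information of $p$. Discretization is included.

Our first result answers both questions for each test statistic, the setting around which \cite{GMRR} is organized.

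\begin{theorem}[Informal; see Theorem~\ref{thm:stat}]\label{thm:stat-intro}
Suppose that $C_P(p)\le K$ and that $\widehat s$ is $(\eps,\eta_0)$-accurate. Given any $f:\RR^d\to[0,1]$, a polynomial-time algorithm estimates $\EE_pf$ to within $O(\eps\sqrt{1+\log K})$ with high probability.
\end{theorem}

The score queries do not depend on $f$. As a result, one sampler can match any $m$ given statistics at this rate, with a number of queries that grows only like $\log m$ (Corollary~\ref{cor:family}).

Our second result answers both questions in total variation for all log-concave targets.

\begin{theorem}[Informal; see Theorem~\ref{thm:tv}]\label{thm:tv-intro}
Suppose in addition that $p$ is log-concave, or only that $p_t$ is log-concave at $t=\frac12\log K$. Then a polynomial-time algorithm outputs a sample whose law $q$ satisfies
\[
\TV(p,q)\lesssim\eps\sqrt{1+\log K}.
\]
\end{theorem}

The weaker hypothesis allows multimodal targets. For example, it covers any distribution on a ball of radius $R\ge1$, smoothed by a small Gaussian, with error $O(\eps\sqrt{1+\log R})$.

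The rate in both theorems is optimal. By \cite[Proposition 1.5]{GMRR}, two Gaussians with Poincar\'e constant at most $K$ can share a score estimate of error $\eps$ at all times, and yet be at distance $\Omega(\min\{1,\eps\sqrt{\min(d,\log K)}\})$. The indicator of a halfspace witnesses this distance. The next result shows that correction is needed and that the threshold is real.

\begin{proposition}[Informal; see Propositions~\ref{prop:plain} and~\ref{prop:above}]
For a Gaussian target with $K=1$ and a $(0,\eta)$-accurate score, the diffusion sampler can have error $\Omega(\min\{1,\eta^2\log d\})$ at every horizon. With $(\eps,\sqrt3)$-accurate scores, every algorithm has constant error on some such target, however small $\eps>0$ is.
\end{proposition}

\paragraph{What is not proved.} We do not settle Question I in total variation for Poincar\'e targets that fail the hypothesis of Theorem~\ref{thm:tv-intro}. We also make no attempt to optimize $\eta_0$ or the running times.

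\subsection{Related work}

\paragraph{Error bounds for diffusion models.} The closest work is \cite{GMRR}. We borrow its time-to-isoperimetry parameter, and Lemma~\ref{lem:compare} is a discrete-time version of its adjoint estimate, built on the same change-of-measure inequality. Guarantees under $L^2$ score error go back to \cite{LLT,CCL}, and our discretization bound follows \cite{BDDD,CDG}. Recent work on query complexity \cite{WZ} assumes that the integrated score error is below the desired output error. The analyses in \cite{YW,PMM} limit accumulation through exponential moments of the error. With the unsmoothed score alone, Gu, Tian, Yang and Zhu \cite{GTYZ} show that moment bounds do not suffice, and Proposition~\ref{prop:above} adapts their example.

\paragraph{Corrupted Markov chains.} Gaitonde and Mossel \cite{GM} recover the stationary law of a corrupted chain with a spectral gap, when that law is comparable to a known one. No such reference law is available here.

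\paragraph{Borrowed tools.} Recursive majority comes from fault-tolerant computation \cite{vN} and reconstruction on trees \cite{Mos}. Alternating noising and denoising is the proximal sampler \cite{LST}, whose contraction under a Poincar\'e inequality is due to \cite{CCSW}. Ratios of path densities were used to estimate likelihoods in \cite{SWMG}, and storing a noisy density estimate in the state is the pseudo-marginal device \cite{AR}. Coalescence serves as a certificate in \cite{PW}. Contraction of denoising flows under log-concavity is used in \cite{KM,MS}. Lemma~\ref{lem:closure} is a weighted form of the folklore perimeter argument for bootstrap percolation.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:ov1} and~\ref{sec:ov2} explain the two algorithms. Appendix~\ref{app:tools} collects estimates for the true and learned processes. Appendices~\ref{app:stat} and~\ref{app:tv} prove the two theorems, and Appendix~\ref{app:lower} proves the lower bounds.

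\section{Preliminaries}\label{sec:prelim}

The Poincar\'e constant $C_P(\mu)$ is the least $C$ such that $\Var_\mu(u)\le C\,\EE_\mu\|\nabla u\|^2$ for all locally Lipschitz $u$. It is subadditive under convolution. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants. We identify a distribution with its density. Arithmetic on reals, Gaussian and uniform draws, and evaluations of $\widehat s$ and $f$ have unit cost.

\subsection{Setting: two levels of accuracy}

Let $p_t$ be the law of $e^{-t}X_0+\sqrt{1-e^{-2t}}\,\xi$, where $X_0\sim p$ and $\xi\sim\normal(0,I_d)$ are independent.

\begin{assumption}\label{assm}
The algorithm is given $M\ge d$, an integer $b\ge1$, and $0<\eps\le\eta\le\eta_0$ such that:
\begin{enumerate}
\item $p$ has a positive $C^1$ density, $\EE_p\|x\|^2\le M$, and $\EE_p\|\nabla\log p\|^2\le M$;
\item $C_P(p_b)\le2$;
\item $\widehat s$ is measurable, and $\EE_{p_t}\|\widehat s_t-\nabla\log p_t\|^2$ is at most $\eps^2$ for $0<t\le b+2$ and at most $\eta^2$ for $t>b+2$.
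\end{enumerate}
\end{assumption}

Since $C_P(p_t)\le e^{-2t}C_P(p)+1$, the choice $b=\max\{1,\lceil\frac12\log K\rceil\}$ is valid when $C_P(p)\le K$. This gives the statements in the introduction, which are trivial for $\eps>\eta_0$. If $p$ is a law on a ball of radius $R\ge1$ convolved with $\normal(0,s^2I_d)$, where $0<s\le1$, one can take $b=\lceil\log(2R)\rceil$. Indeed, formula \eqref{eq:hessian} below shows that $p_b$ is then $\frac12$-strongly log-concave.

\subsection{The true and learned reverse processes}

We rescale space by $e^t$. Let $X_t=X_0+W_{e^{2t}-1}$ for a Brownian motion $W$. Write $\rho_t$ for the law of $X_t$, and set
\[
g_t=\nabla\log\rho_t,\qquad \widehat g_t(x)=e^{-t}\widehat s_t(e^{-t}x),\qquad \mu=\rho_b .
\]
In the clock $r=e^{2t}-1$, run backwards, the \emph{true reverse process} has drift $g_t$ and unit diffusion coefficient.

Fix the grid $t\in h\mathbb N$, where $1/h=\lceil16M/\eps^2\rceil$. The \emph{learned process} freezes the drift at $\widehat g_t(x)$ during the step that leaves $x$ at grid time $t$. On the grid it is the Euler scheme
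\[
x\mapsto x+\Delta\,\widehat g_t(x)+\sqrt\Delta\,\xi,\qquad \Delta=e^{2t}-e^{2(t-h)} .
\]
Its values between grid times are used only in the analysis. The \emph{energy} $\cE$ of a continuous backward trajectory is half the integral, in the clock $r$, of the squared distance between the frozen drift and the true drift along it.

A \emph{path} $\pi$ between integer times $s\le t$ lists the positions at grid times, from $x$ at time $s$ to $y$ at time $t$. Let $F(\pi\mid x)$, $P(\pi\mid y)$ and $Q(\pi\mid y)$ be its densities under the forward, true reverse and learned processes. The algorithm can sample from and evaluate $F$ and $Q$. Bayes' rule reads
\begin{equation}\label{eq:bayes}
\rho_s(x)F(\pi\mid x)=\rho_t(y)P(\pi\mid y).
\end{equation}

\subsection{Checkpoints, bounces and constants}

Set $a=10^{-3}$. We then fix a large integer $N$, a small $\kappa>0$ and a small $\eta_0>0$, in this order. All three are universal. Define
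\[
T=\max\{b,\lceil\tfrac12\log(M/\eta^2)\rceil\},\qquad \ell=\lfloor\kappa/(4\eta^2)\rfloor,\qquad J=\lfloor(T-b)/\ell\rfloor .
\]
The learned process starts at time $T$ from $\gamma=\normal(0,e^{2T}I_d)$. The \emph{checkpoints} are $t_j=b+j\ell$ for $0\le j\le J$. Note that $J\lesssim1+\eta^2\log M$, so $e^{O(J)}$ is polynomial in $M$.

A \emph{bounce} runs the forward process from time $b$ to $b+2$ and then a reverse process back to $b$. Its forward leg adds variance $\sigma^2=e^{2b}(e^4-1)$. The true bounce has a kernel $B$ that is reversible with respect to $\mu$. A \emph{move} consists of $k=\lceil4\log(1/\eps)\rceil$ consecutive bounces. The procedure $\Finish(x)$ makes one learned move from $x$ and then runs the learned process from time $b$ to $0$.

\section{Technical overview I: correcting a statistic}\label{sec:ov1}

The term $\eps^2T$ has a concrete cause. A score with error $\eta$ can divert about an $\eta^2$ fraction of the trajectories per unit time into a region of negligible true mass. There the score is unconstrained, so those trajectories need never return. After time $1/\eta^2$ most may be lost, and a vote among independent runs will fail.

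We therefore vote at every checkpoint, while the losses are still small. From a point at time $t_j$ we launch three runs to time $t_{j-1}$, compute an estimate recursively from each, and return the median. At time $t_0=b$ we average $f$ over runs of $\Finish$.

The three runs share their starting point, so their failures are correlated. The Poincar\'e inequality controls this correlation. Above time $b$, conditional expectation across a block shrinks every variance, so almost all starting points have about the same failure probability. The average failure probability then obeys $u_j\lesssim u_{j-1}^2+\kappa$, and it stays small at all depths. The tree has $3^J\lesssim M^{O(\eta^2)}$ leaves. The accuracy of its answer is decided entirely at the leaves, where only low-noise scores are used.

\section{Technical overview II: correcting a sample}\label{sec:ov2}

Two correct samples are far apart, so we cannot vote on a sample directly. However, the uncorrected sampler succeeds with inverse-polynomial probability. It is enough to recognize its successes, and we can vote on that yes-or-no question.

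\paragraph{A test by coalescence.} Given a candidate at time $b$, draw a reference point from $\mu$ and apply moves to both with the same noise. Under log-concavity, a correct candidate approaches the reference geometrically, and small pushes make the two meet exactly. This takes $O(\log d)$ moves, which we protect by a second recursive vote. We cannot draw the reference from $\mu$ exactly, but the outcome of the test is a statistic of the reference, so Section~\ref{sec:ov1} applies.

\paragraph{Why wrong candidates rarely pass.} The score is arbitrary near a wrong candidate, and it could steer that candidate to the reference. We exclude this with detailed balance. We first estimate $\log\mu$ up to an unknown additive constant, again by a robust recursion. The estimate defines a measure $\nu$, which is close to $\mu$ on a good set $G$ and is uncontrolled elsewhere. A move counts in the vote only if it approximately satisfies detailed balance for $\nu$.

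To pass, a state must send most of its transitions into $G$, or into states that do so, and so on. These states send more flow towards $G$ than away from it. By detailed balance, the excess must be matched by flow out of $G$, which is $O(\eps)$. Hence the passing states outside $G$ have total $\nu$-mass $O(\eps)$, \emph{regardless of the depth of the test}. Finally, rejection sampling produces candidates whose law is dominated by a multiple of $\nu$.

\section{Conclusion}

Above the time at which the target becomes isoperimetric, score errors below a universal threshold can be removed at polynomial cost. This holds for every statistic of a Poincar\'e target, and in total variation for log-concave targets.

Log-concavity is used only to couple two copies of the true chain (Lemma~\ref{lem:coupling}). An efficient and similarly stable coupling under the Poincar\'e inequality alone would settle the rest of Question I. It would also be interesting to find the exact threshold, and to see whether the same ideas help discrete diffusion. The voting argument of Lemma~\ref{lem:vote} uses no Euclidean structure.

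\begin{thebibliography}{99}\small
\bibitem{AR} C. Andrieu and G. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.}, 2009.
\bibitem{BDDD} J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\bibitem{CCL} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. Zhang. Sampling is as easy as learning the score. \emph{ICLR}, 2023.
\bibitem{CCSW} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem{CDG} G. Conforti, A. Durmus and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM J. Math. Data Sci.}, 2025.
\bibitem{GM} J. Gaitonde and E. Mossel. On algorithmic robustness of corrupted Markov chains. arXiv:2507.15176, 2025.
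\bibitem{GMRR} G. Giapitzakis, A. Moitra, A. Risteski and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.
\bibitem{GTYZ} A. Gu, K. Tian, H. Yang and Y. Zhu. The tractability landscape of sampling with inexact scores. arXiv:2607.19004, 2026.
\bibitem{KM} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \emph{Math. Ann.}, 2012.
\bibitem{LLT} H. Lee, J. Lu and Y. Tan. Convergence for score-based generative modeling with polynomial complexity. \emph{NeurIPS}, 2022.
\bibitem{LST} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{MS} D. Mikulincer and Y. Shenfeld. The Brownian transport map. \emph{Probab. Theory Related Fields}, 2024.
\bibitem{Mos} E. Mossel. Recursive reconstruction on periodic trees. \emph{Random Structures Algorithms}, 1998.
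\bibitem{vN} J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. \emph{Automata Studies}, 1956.
\bibitem{PMM} F. Pedrotti, J. Maas and M. Mondelli. Improved convergence of score-based diffusion models via prediction-correction. arXiv:2305.14164, 2023.
\bibitem{PW} J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms}, 1996.
\bibitem{SWMG} J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan and S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. \emph{ICML}, 2015.
\bibitem{WZ} S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
\bibitem{YW} K. Y. Yang and A. Wibisono. Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512.
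\end{thebibliography}

\appendix

\section{Comparing the true and learned processes}\label{app:tools}

Assumption~\ref{assm} is in force in Appendices~\ref{app:tools}--\ref{app:tv}. Every divergence between processes is $\KL(\text{true}\,\|\,\text{learned})$. Its \emph{average} is taken over a starting point drawn from the true marginal. Put $\psi(s)=s-1+e^{-s}$.

\begin{lemma}\label{lem:basic}
Let $P,Q$ be probability measures, $0\le u\le1$, and $s>0$. Then
\begin{align}
\EE_Qu&\le2\,\EE_Pu+2\,\KL(P\|Q),\label{eq:transfer}\\
P\bigl(|\log(P/Q)|>s\bigr)&\le\KL(P\|Q)/\psi(s).\label{eq:ratio}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:transfer}, combine $Q\le2P+2(\sqrt Q-\sqrt P)^2$ with the Hellinger bound $\int(\sqrt Q-\sqrt P)^2\le\KL(P\|Q)$. For \eqref{eq:ratio}, note that $\psi\ge0$, that $\psi(z)\ge\psi(s)$ when $|z|>s$, and that $\EE_P\psi(\log(P/Q))\le\KL(P\|Q)$.
\end{proof}

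\begin{lemma}[Discretization]\label{lem:disc}
Over the interval from integer time $i+1$ to $i$, the average divergence and the expected energy of the true process are at most $2\eta^2$. They are at most $2\eps^2$ if $i+1\le b+2$. Also $\KL(\rho_T\|\gamma)\le\eta^2$. Consequently:
\begin{enumerate}
\item the average divergence between consecutive checkpoints is at most $\kappa$;
\item the divergence from $T$ to $t_J$, including initialization, is at most $\kappa$, and that from $T$ to $b$ is at most $\kappa(J+1)$;
\item a true bounce started from $\mu$ has average divergence and expected energy at most $4\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Girsanov's theorem, with the localization of \cite{CCL}, bounds the divergence between the continuous trajectories by the expected energy under the true process. The same bound holds for grid paths by data processing.

Let $I_t=\EE\|g_t(X_t)\|^2$. For $s\le t$ we have $g_t(X_t)=\EE[g_s(X_s)\mid X_t]$. Hence $I_t$ is nonincreasing, and
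\[
\EE\|\widehat g_t(X_t)-g_s(X_s)\|^2=\EE\|\widehat g_t(X_t)-g_t(X_t)\|^2+I_s-I_t .
\]
Tweedie's formula gives $(e^{2t}-1)I_t\le d$, and $I_t\le M$. Thus $e^{2t}I_t\le2M$.

Let $\theta\in\{\eps,\eta\}$ be the score accuracy on the interval. The step leaving time $t$ has $\Delta\le2he^{2t}$, so its expected energy is at most $h\theta^2+he^{2t}(I_{t-h}-I_t)$. The sum over the interval is at most
\[
\theta^2+he^{2(i+1)}I_i\le\theta^2+2e^2Mh\le\theta^2+\eps^2 .
\]
Convexity of the divergence gives $\KL(\rho_T\|\gamma)\le e^{-2T}(M+d)/2\le\eta^2$. The three consequences follow from the chain rule and $2\eta^2\ell\le\kappa/2$.
\end{proof}

The next lemma is the contraction estimate of \cite{CCSW}, with a short proof.

\begin{lemma}[Variance contraction]\label{lem:var}
For $b\le s<t$, the maps $u\mapsto\EE[u(X_t)\mid X_s]$ and $u\mapsto\EE[u(X_s)\mid X_t]$ multiply variance by at most $2e^{-2(t-s)}$.
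\end{lemma}

\begin{proof}
Put $\Delta=e^{2t}-e^{2s}$. Since $C_P(\mu)\le2e^{2b}$, subadditivity gives $C_P(\rho_s)\le C:=e^{2b}+e^{2s}$. For bounded $u$, let $w(x)=\EE u(x+\sqrt\Delta\,\xi)$. Then $\sqrt\Delta\,\nabla w(x)=\EE[\xi\,u(x+\sqrt\Delta\,\xi)]$, so Bessel's inequality gives $\Delta\|\nabla w(x)\|^2\le\Var(u(X_t)\mid X_s=x)$. Therefore $\Var w\le(C/\Delta)(\Var u-\Var w)$, that is,
\[
\Var w\le\frac{C}{C+\Delta}\Var u\le2e^{-2(t-s)}\Var u .
\]
This extends to $L^2$ by density. The second map is the adjoint of the first.
\end{proof}

The factor is at most $\kappa$ between consecutive checkpoints, because $\eta_0$ is small. It is at most $1/25$ between times $b$ and $b+2$. On mean-zero functions in $L^2(\mu)$ we therefore have
\begin{equation}\label{eq:gap}
\|B\|\le1/25,\qquad\|B^k\|\le\eps .
\end{equation}

\begin{lemma}[Discrete adjoint estimate]\label{lem:compare}
Let $P,Q$ be laws of Markov chains $(Y_0,\dots,Y_n)$ with the same initial law and positive transition densities. Suppose that the divergence of each step, averaged under $P$, is at most $\delta$. For $0\le f\le1$, put $m_i=\EE_P[f(Y_n)\mid Y_i]$. Then
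\[
\EE\bigl|\EE_Q[f(Y_n)\mid Y_0]-m_0\bigr|\le2\sqrt\delta\sum_{i=1}^n\|m_i-m_{i-1}\|_{L^2(P)}+n\delta .
\]
\end{lemma}

\begin{proof}
Condition on $Y_0$, and factor $z=Q/P$ into one-step ratios $z_1\cdots z_n$. As in \cite{GMRR}, integrating $(1-f)(z-1-\log z)\ge0$ gives
\[
\EE_Qf-\EE_Pf\le\EE_P[f\log z]+\KL(P\|Q).
\]
Let $u_i=\sqrt{z_i}-1$. Then $\log z_i\le2u_i$ and $\EE_P[u_i\mid Y_{i-1}]\le0$. Since $f\ge0$ and $m_{i-1}\ge0$,
\[
\EE_P[f\log z_i]\le2\,\EE_P[m_iu_i]\le2\,\EE_P|(m_i-m_{i-1})u_i| .
\]
Replacing $f$ by $1-f$ gives the same bound for the opposite sign. Now average over $Y_0$ and apply Cauchy--Schwarz. The Hellinger bound gives $\EE_Pu_i^2\le\delta$.
\end{proof}

\section{Estimating test statistics}\label{app:stat}

\begin{theorem}\label{thm:stat}
Under Assumption~\ref{assm}, there is an algorithm that, given a measurable $f:\RR^d\to[0,1]$ and $\beta\in(0,\frac12)$, returns $\widehat\theta$ with
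\[
|\widehat\theta-\EE_pf|\lesssim\eps\sqrt b
\]
with probability at least $1-\beta$. It runs in time $\poly(M,b,1/\eps)\log(1/\beta)$, and its score queries do not depend on $f$.
\end{theorem}

We treat the low and the high noise levels in separate lemmas.

\begin{lemma}[Low noise]\label{lem:finish}
For every $f:\RR^d\to[0,1]$,
\[
\EE_{x\sim\mu}\bigl|\EE[f(\Finish(x))\mid x]-\EE_pf\bigr|\lesssim\eps\sqrt b .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:compare} to the chain made of $k$ bounces and $b$ unit reverse intervals, with $\delta=4\eps^2$. For $i\le k$, \eqref{eq:gap} gives $\|m_i-\EE_pf\|_2\le25^{-(k-i)}/2$. So the norms of the first $k$ martingale increments sum to at most $1$, and $\|m_0-\EE_pf\|_2\le\eps$. The last $b$ increments are orthogonal and have total variance at most $1/4$, so their norms sum to at most $\sqrt b/2$. The quantity in the lemma is thus $O(\eps\sqrt b+\eps^2k+\eps^2b)$. It is also at most $1$. Finally, $\eps k\lesssim1$ and $\min\{1,\eps^2b\}\le\eps\sqrt b$.
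\end{proof}

\begin{lemma}[High noise]\label{lem:vote}
Let $A$ be a randomized real-valued procedure on $\RR^d$. There is an algorithm that makes $O(3^J\log(1/\beta))$ calls to $A$ and runs of the learned process, with the following property. For every interval $I$ such that $\Pr_{x\sim\mu}(A(x)\notin I)\le1/100$, its output lies in $I$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Set $A_0=A$. To compute $A_j(y)$, run the learned process three times independently from $y$ at time $t_j$ to time $t_{j-1}$. Apply $A_{j-1}$ to the three endpoints and return the median.

Let $u_j(y)=\Pr(A_j(y)\notin I)$ and $\bar u_j=\EE u_j(X_{t_j})$. Let $D(y)$ be the divergence of the block started at $y$, and put $w(y)=\EE[u_{j-1}(X_{t_{j-1}})\mid X_{t_j}=y]$. By \eqref{eq:transfer}, each of the three values misses $I$ with probability at most $2w(y)+\min\{1,2D(y)\}$. The median misses $I$ only if two of them do. Hence
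\[
u_j\le3\bigl(2w+\min\{1,2D\}\bigr)^2\le24w^2+12D .
\]
Lemma~\ref{lem:var} gives $\EE w^2\le\bar u_{j-1}^2+\kappa$, and Lemma~\ref{lem:disc} gives $\EE D\le\kappa$. So $\bar u_j\le24\bar u_{j-1}^2+36\kappa$. By induction, $\bar u_j\le1/100$ for all $j$.

Run the learned process from $\gamma$ to time $t_J$ and apply $A_J$. By \eqref{eq:transfer}, the result misses $I$ with probability at most $2/100+2\kappa$. Return the median of $O(\log(1/\beta))$ independent repetitions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $A(x)$ be the average of $f$ over $\lceil\eps^{-2}\rceil$ independent runs of $\Finish(x)$. By Lemma~\ref{lem:finish}, $\EE|A(x)-\EE_pf|\lesssim\eps\sqrt b$ for $x\sim\mu$. Markov's inequality gives an interval of radius $O(\eps\sqrt b)$ around $\EE_pf$ to which Lemma~\ref{lem:vote} applies. The points of the tree are generated without reference to $f$.
\end{proof}

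\begin{corollary}\label{cor:family}
Under Assumption~\ref{assm}, given $f_1,\dots,f_m:\RR^d\to[0,1]$, one can sample from a law $q$ with
\[
\max_i|\EE_qf_i-\EE_pf_i|\lesssim\eps\sqrt b
\]
in time $\poly(M,b,1/\eps,m)$, using $\poly(M,b,1/\eps)\log(2m)$ score queries.
\end{corollary}

\begin{proof}
Compute estimates $\widehat\theta_i$ by Theorem~\ref{thm:stat} with $\beta=\eps/m$, using the same trees for all $i$.

Let $\widehat\mu$ be the law at time $b$ of the learned process started from $\gamma$. By Lemma~\ref{lem:disc} and \eqref{eq:ratio}, the set $\{\mu\le e^{J+2}\widehat\mu\}$ has $\mu$-measure at least $1/2$. Conditioning $\mu$ on this set gives a law $\mu'\le2\mu$ with $\widehat\mu\ge e^{-J-3}\mu'$. Draw $Ce^J\eps^{-2}\log(2m/\eps)$ points from $\widehat\mu$, for a large constant $C$, and apply $\Finish$ to each.

View $\widehat\mu$ as a mixture with component $\mu'$. With probability $1-O(\eps)$, at least $\eps^{-2}\log(2m/\eps)$ of the points come from this component. By Lemma~\ref{lem:finish} and Hoeffding's inequality, with probability $1-O(\eps)$ their outputs match every $\EE_pf_i$ on average to within $O(\eps\sqrt b)$. So some probability vector on the whole list matches every $\widehat\theta_i$ to within $O(\eps\sqrt b)$. Find the best such vector by linear programming, and sample from it.
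\end{proof}

For example, $\poly(M,b,1/\eps,s)$ queries suffice to fool all Boolean circuits of size $s$ that read a fixed encoding of the sample. Likewise, if $p$ lies in a known finite class $\mathcal C$, then $\poly(M,b,1/\eps,\log|\mathcal C|)$ queries identify it to total variation distance $O(\eps\sqrt b)$ with high probability. To see this, estimate the probabilities of all sets $\{q>q'\}$ with $q,q'\in\mathcal C$, and select the member that fits them best. These two statements bound queries only.

\section{Sampling in total variation}\label{app:tv}

\begin{theorem}\label{thm:tv}
Suppose that Assumption~\ref{assm} holds and that $p_b$ is log-concave. There is an algorithm, running in time $\poly(M,b,1/\eps)$, whose output law $q$ satisfies $\TV(p,q)\lesssim\eps\sqrt b$.
\end{theorem}

Gaussian convolution preserves log-concavity, so this implies Theorem~\ref{thm:tv-intro}.

\paragraph{Notation.} Let $\omega$ be the list of all grid points visited by a move from $x$ to $x'$, and let $\omega^*$ be the reversed list. Write $P(\omega)$ and $Q(\omega)$ for its true and learned densities given its first point. By \eqref{eq:bayes}, $\mu(x)P(\omega)=\mu(x')P(\omega^*)$. With $Z=\log(P/Q)$, the algorithm can therefore compute
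\begin{equation}\label{eq:L}
L(\omega):=\log\frac{Q(\omega^*)}{Q(\omega)}=\log\mu(x)-\log\mu(x')+Z(\omega)-Z(\omega^*).
\end{equation}
Let $D(x)$ be the divergence of a move from $x$, including its continuous backward legs. Then $\EE_\mu D\le4k\eps^2$.

Call a move \emph{regular} if $|Z(\omega)|\le a$, $|Z(\omega^*)|\le a$, and its backward legs have total energy $\cE\le a^2/(2k)$. For a true move started from $\mu$, the lists $\omega$ and $\omega^*$ have the same law. So \eqref{eq:ratio} and Markov's inequality give
\begin{equation}\label{eq:regular}
\Pr(\text{a true move from }\mu\text{ is not regular})\lesssim k^2\eps^2\lesssim\eps .
\end{equation}

\subsection{Estimating the density up to a constant}

\begin{lemma}\label{lem:crude}
There are a deterministic number $c$ with $|c|\le J$ and a polynomial-time randomized procedure $V_0$ such that
\[
\Pr_{x\sim\mu}\bigl(|V_0(x)-\log\mu(x)-c|>a\bigr)\le a .
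\]
\end{lemma}

The algorithm does not know $c$.

\begin{proof}
By downward induction on $j$, we construct $V_j$ and $c_j$ with this property for $\rho_{t_j}$, where $c_J=0$ and $|c_j-c_{j+1}|\le a$.

To compute $V_J(x)$, draw a forward path $\pi$ from $x$ at time $t_J$ to $y$ at time $T$. Return $\log[\gamma(y)Q(\pi\mid y)/F(\pi\mid x)]$. By \eqref{eq:bayes}, its error is $\log[\gamma Q/(\rho_TP)]$. The claim follows from Lemma~\ref{lem:disc} and \eqref{eq:ratio}.

For $j<J$, draw $N$ independent forward paths $\pi_i$ from $x$ at time $t_j$ to $y_i$ at time $t_{j+1}$, and set
\[
U_i=V_{j+1}(y_i)+\log\frac{Q(\pi_i\mid y_i)}{F(\pi_i\mid x)} .
\]
Clip each $U_i$ to the interval of radius $3a$ around the median of $U_1,\dots,U_N$. Let $V_j(x)$ be the average of the clipped values. The whole recursion has $O(N^J)$ nodes.

Take $x\sim\rho_{t_j}$, and put $m=\log\rho_{t_j}(x)+c_{j+1}$. By \eqref{eq:bayes}, $U_i=m+R_i-Z_i$, where
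\[
R_i=V_{j+1}(y_i)-\log\rho_{t_{j+1}}(y_i)-c_{j+1},\qquad Z_i=\log\frac{P(\pi_i\mid y_i)}{Q(\pi_i\mid y_i)} .
\]
Let $\widetilde R_i$ be $R_i$ clipped to $[-a,a]$, and define $c_j=c_{j+1}+\EE\widetilde R_1$.

For any $u$ with $|u|\le1$, the average of $u(R_1),\dots,u(R_N)$ has variance at most $\kappa+1/N$. Indeed, the terms are independent given $x$, and Lemma~\ref{lem:var} bounds the variance of their conditional mean. Apply Chebyshev's inequality to two such averages, and apply \eqref{eq:ratio} and Markov's inequality to the $Z_i$. For $N$ large and $\kappa$ small, the following then hold together with probability at least $1-a$:
\begin{itemize}
\item the average of the $\widetilde R_i$ is within $a/4$ of $\EE\widetilde R_1$;
\item at most $2aN$ indices have $|R_i|>a$;
\item at most $aN$ indices have $|Z_i|>a/4$.
\end{itemize}
Call the indices in the last two items exceptional. All other indices have $|U_i-m|\le5a/4$, so the median also lies within $5a/4$ of $m$. Their values are therefore not clipped, and each is within $a/4$ of $m+\widetilde R_i$. After clipping, an exceptional value is within $6a$ of $m+\widetilde R_i$. Hence
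\[
|V_j(x)-m-\EE\widetilde R_1|\le a/4+a/4+18a^2\le a .\qedhere
\]
\end{proof}

The accurate low-noise scores reduce the failure probability from $a$ to $O(\eps)$.

\begin{lemma}\label{lem:density}
There is a polynomial-time randomized procedure $V$ such that
\[
\Pr_{x\sim\mu}\bigl(|V(x)-\log\mu(x)-c|>3a\bigr)\lesssim\eps .
\]
\end{lemma}

\begin{proof}
Make $2\lceil1/\eps\rceil+1$ independent learned moves from $x$, and return the median of the values $V_0(x')+L(\omega)$. By \eqref{eq:L}, such a value is within $3a$ of $\log\mu(x)+c$ if the move is regular and $V_0(x')$ has error at most $a$.

Let $u(x')$ be the failure probability of $V_0(x')$, and let $w(x)$ be the probability that a true move from $x$ is not regular. By \eqref{eq:transfer}, each value fails with probability at most $2(B^ku+w+D)(x)$. Outside a set of $\mu$-measure $O(\eps)$ we have $B^ku\le2a$, by \eqref{eq:gap}, and $w+D\le a$, by \eqref{eq:regular}. For such $x$ the median fails with probability $O(\eps)$, by Chebyshev's inequality.
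\end{proof}

\subsection{Balanced transitions and the closure of the good set}

A \emph{state} is a pair $z=(x,v)\in\RR^d\times\RR$. Let $\Pi(x,\cdot)$ be the law of $V(x)$, and define
\[
\bar\mu(\mathrm dz)=\mu(x)\dd x\,\Pi(x,\mathrm dv),\qquad
\nu(\mathrm dz)=e^{v-c}\dd x\,\Pi(x,\mathrm dv),\qquad
G=\{z:|v-c-\log\mu(x)|\le3a\}.
\]
Then $\bar\mu(G^c)\lesssim\eps$, and the two measures agree on $G$ up to a factor $e^{3a}$. The total mass of $\nu$ may be infinite.

A \emph{transition} from $(x,v)$ makes a learned move $\omega$ from $x$ to $x'$ and draws $v'\sim\Pi(x',\cdot)$. A true move preserves $\mu$. So \eqref{eq:regular}, Lemma~\ref{lem:density} and \eqref{eq:transfer} show that a transition from $x\sim\mu$ satisfies
\begin{equation}\label{eq:clean}
\Pr\bigl(\text{the move is not regular, or }(x',v')\notin G\bigr)\lesssim\eps .
\end{equation}
Call the transition \emph{balanced} if $|v'+L(\omega)-v|\le8a$. The algorithm can check this condition. By \eqref{eq:L}, a transition from $G$ to $G$ along a regular move is balanced.

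Let $\cK(z,A)$ be the probability that a transition from $z$ is balanced and ends in $A$. Define the flow $\cJ(A,A')=\int_A\cK(z,A')\,\nu(\mathrm dz)$. It is the integral of $e^{v-c}Q(\omega)$ over balanced triples $(v,\omega,v')$ leading from $A$ to $A'$, against $\mathrm d\omega\,\Pi(x,\mathrm dv)\Pi(x',\mathrm dv')$. Reversing a triple preserves this base measure and the property of being balanced. It multiplies the integrand by $e^{v'+L(\omega)-v}\in[\frac12,2]$. Hence, for \emph{all} sets of states,
\begin{equation}\label{eq:balance}
\cJ(A,A')\le2\cJ(A',A).
\end{equation}

\begin{lemma}[Closure]\label{lem:closure}
There is a set $S\supseteq G$ such that $\nu(S\setminus G)\lesssim\eps$, and $\cK(z,S)\le0.8$ for every $z\notin S$.
\end{lemma}

\begin{proof}
Put $S_0=G$, $S_j=S_{j-1}\cup\{z:\cK(z,S_{j-1})\ge0.8\}$, and $S=\bigcup_jS_j$. The second property follows by monotone convergence.

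Let $A_j=S_j\setminus S_{j-1}$. By \eqref{eq:balance},
\[
0.8\,\nu(A_j)\le\cJ(A_j,S_{j-1})\le2\cJ(S_{j-1},A_j).
\]
The right side is at most $2\nu(S_{j-1})$, so each $\nu(S_j)$ is finite. Summing over $j\le n$ gives
\[
0.8\,\nu(S_n\setminus G)\le2\cJ(G,G^c)+2\sum_{i=1}^{n-1}\cJ(A_i,S_n\setminus S_i).
\]
A state in $A_i$ sends probability at least $0.8$ into $S_{i-1}$, so $\cJ(A_i,S_n\setminus S_i)\le0.2\,\nu(A_i)$. It follows that $\nu(S_n\setminus G)\le5\cJ(G,G^c)$ for every $n$. Since $\nu\le e^{3a}\bar\mu$ on $G$, \eqref{eq:clean} gives $\cJ(G,G^c)\lesssim\eps$.
\end{proof}

We also need a subset of $G$ that is nearly invariant from each of its points.

\begin{lemma}[Core]\label{lem:core}
There is $\Gamma\subseteq\RR^d$ with $\mu(\Gamma^c)\lesssim\eps$ for which $G_\star=G\cap(\Gamma\times\RR)$ has the following properties. Let $x\in\Gamma$.
\begin{enumerate}
\item With probability at least $1-3a$, a transition from $x$ has a regular move and ends in $G_\star$.
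\item If $\|\widetilde x-x\|\le5a\sigma$, then with probability at least $1-5a$, a transition from $\widetilde x$ has $\cE\le a^2/(2k)$ and ends in $G_\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_0$ be the set of $x$ for which $D(x)>a^2$, or for which the event in \eqref{eq:clean} has conditional probability greater than $a$. Then $\mu(E_0)\lesssim\eps$. Define the increasing sets $E_{j+1}=E_0\cup\{x:B^k(x,E_j)>a\}$. If $\mu(E_j)\le a/2$, then \eqref{eq:gap} and Chebyshev's inequality give
\[
\mu(E_{j+1})\le\mu(E_0)+\eps^2/a^2\le a/2 .
\]
So $\Gamma=(\bigcup_jE_j)^c$ has $\mu(\Gamma^c)\lesssim\eps$.

For $x\in\Gamma$ we have $B^k(x,\Gamma^c)\le a$. By Pinsker's inequality, a learned move from $x$ ends outside $\Gamma$ with probability at most $2a$. This proves (1).

The event in (2) depends only on what happens from the end of the first forward leg onwards. The laws of that point, $\normal(x,\sigma^2I_d)$ and $\normal(\widetilde x,\sigma^2I_d)$, are at total variation distance at most $5a/\sqrt{2\pi}\le2a$. So (2) follows from (1).
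\end{proof}

\subsection{Contraction of the true move}

Fix the forward increments and the backward Brownian motions of a move. The endpoint of the true move is then a function $\Phi(x)$ of its starting point. For independent copies $\Phi_1,\Phi_2,\dots$, put
\[
\Psi_i(x,y)=\EE\|\Phi_i\circ\dots\circ\Phi_1(x)-\Phi_i\circ\dots\circ\Phi_1(y)\|,\qquad\Psi_0(x,y)=\|x-y\| .
\]

\begin{lemma}\label{lem:coupling}
Suppose that $\mu$ is log-concave.
\begin{enumerate}
\item The map $\Phi$ is $1$-Lipschitz.
\item If the learned move from $x$ with the same noise ends at $x'$ and has $\cE\le a^2/(2k)$, then $\|x'-\Phi(x)\|\le a\sigma$.
\item For independent $x,y\sim\mu$, we have $\EE\Psi_n(x,y)\le\sigma\sqrt d\,\eps^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<r\le\sigma^2$ and $X\sim\mu$, let $\Sigma_r(y)=\Cov(X\mid X+\sqrt r\,\xi=y)$. Differentiating the convolution gives
\begin{equation}\label{eq:hessian}
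H_r:=-\nabla^2\log\bigl(\mu*\normal(0,rI_d)\bigr)=\frac{I_d}{r}-\frac{\Sigma_r}{r^2}.
\end{equation}
Log-concavity gives $H_r\succeq0$, and hence $0\preceq\Sigma_r\preceq rI_d$. Since $\mu$ is itself a Gaussian convolution, $H_r$ is also uniformly bounded. The backward drift is thus smooth, Lipschitz, and the gradient of a concave function. Its flow is differentiable and does not increase distances. Forward legs are translations, so (1) follows.

By the same concavity, the distance between the learned and true trajectories grows no faster than the drift discrepancy along the learned one. The backward legs have total length $k\sigma^2$. Cauchy--Schwarz gives $\|x'-\Phi(x)\|\le\sqrt{2k\sigma^2\cE}\le a\sigma$, which is (2).

For (3), put $C=2e^{2b}$. Then $C_P(\mu)\le C\le\sigma^2/25$. Consider first one true bounce started from $\mu$. Let $U(r)$ be the Jacobian of its endpoint with respect to the position at clock $r$ of its backward leg. Evaluating $H_r$ and $\Sigma_r$ along the leg, we have $U'=-UH_r$ and $\|U\|_{\rm op}\le1$. By \eqref{eq:hessian}, $(rU)'=U\Sigma_r/r$. Also $\EE\Sigma_r^2\preceq r\,\EE\Sigma_r\preceq r\Cov(\mu)\preceq rCI_d$. Thus, for a deterministic vector $w$,
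\begin{equation}\label{eq:jac}
\|U(\sigma^2)w\|_{L^2}\le\frac1{\sigma^2}\int_0^{\sigma^2}\sqrt{C/r}\dd r\,\|w\|\le\tfrac25\|w\| .
\end{equation}

We cannot iterate \eqref{eq:jac} directly, because after one bounce the tangent vector depends on the position. Lemma~\ref{lem:var} controls this dependence. Let $x_0,x_1,\dots$ be the stationary chain of true bounces. Let $y_i$ be the end of the forward leg from $x_i$, and let $U_i$ be the Jacobian of that bounce. Define
\[
A_i=U_{i-1}\cdots U_0,\qquad \Theta_i=\EE[A_iA_i^\top\mid x_i],\qquad\Theta_i'=\EE[\Theta_i\mid y_i],\qquad\bar\Theta_i=\EE\Theta_i .
\]
The Markov property gives $\Theta_{i+1}=\EE[U_i\Theta_i'U_i^\top\mid x_{i+1}]$. Write $\|\cdot\|_2$ for the root mean square Frobenius norm. Apply Lemma~\ref{lem:var} to each entry of $\Theta_i$, and \eqref{eq:jac} to each column of $\bar\Theta_i$. This gives
\[
\|\Theta_{i+1}\|_2\le\|\Theta_i'-\bar\Theta_i\|_2+\|U_i\bar\Theta_i\|_2\le\bigl(\tfrac15+\tfrac25\bigr)\|\Theta_i\|_2 .
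\]
Since $\Theta_0=I_d$, we get $\|A_i\|_2^2=\EE\operatorname{tr}\Theta_i\le d(3/5)^i$.

Finally, fix the noise and apply the Poincar\'e inequality for $\mu$ to each coordinate of $\Phi_n\circ\dots\circ\Phi_1$, whose Jacobian is $A_{kn}$. Averaging over the noise and using $(3/5)^k\le\eps^2$, we obtain
\[
(\EE\Psi_n)^2\le2Cd(3/5)^{kn}\le\sigma^2d\,\eps^{2n}.\qedhere
\]
\end{proof}

\subsection{The membership test}

Set $n=\lceil\log d/\log(1/\eps)\rceil+4$. For $0\le j\le2n$ we define $\Test_j(z_{\rm ref},z)$, where the reference $z_{\rm ref}$ has position $x$ and the candidate $z$ has position $y$.

The procedure $\Test_0$ accepts exactly when the two states are equal. For $j\ge1$, set $\widetilde x=x$ if $j>n$. If $j\le n$, obtain $\widetilde x$ by moving $x$ towards $y$ through distance $\min\{5a\sigma,\|x-y\|\}$. Then run $N$ independent trials of the following form.
\begin{enumerate}
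\item Make learned moves from $\widetilde x$ and from $y$ with the same noise. Call the endpoints $x'$ and $y'$.
\item Complete them to states $z'_{\rm ref}$ and $z'$ using $V$. Use a single draw if $x'=y'$, and independent draws otherwise.
\item The trial succeeds if the transition from $z$ to $z'$ is balanced and $\Test_{j-1}(z'_{\rm ref},z')$ accepts.
\end{enumerate}
The procedure $\Test_j$ accepts if at least $0.9N$ trials succeed. Each half of a trial, taken alone, has the law of a transition. The recursion has $O(N^{2n})=\poly(d)$ nodes. We take $N$ so large that the fraction of successes deviates from its mean by $0.09$ or more with probability at most $a$.

\begin{lemma}\label{lem:test}
Let $\mu$ be log-concave and $z_{\rm ref}\sim\bar\mu$.
\begin{enumerate}
\item For every $z\notin S$, $\Test_{2n}(z_{\rm ref},z)$ accepts with probability at most $1/100$.
\item For every $z$ outside a set of $\bar\mu$-measure at most $a$, it rejects with probability at most $1/100$.
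\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part (1).} We show by induction that $\Test_j$ accepts with probability at most $a$ whenever $z_{\rm ref}\in G_\star$ and $z\notin S$. For $j=0$ the states differ, because $G_\star\subseteq S$. For $j\ge1$, a successful trial requires one of three events:
\begin{itemize}
\item $z'_{\rm ref}\notin G_\star$, which has probability at most $5a$ by Lemma~\ref{lem:core};
\item the candidate makes a balanced transition into $S$, which has probability at most $0.8$ by Lemma~\ref{lem:closure};
\item $\Test_{j-1}$ accepts although $z'_{\rm ref}\in G_\star$ and $z'\notin S$, which has probability at most $a$.
\end{itemize}
The sum is below $0.81$, which completes the induction. Since $\bar\mu(G_\star^c)\lesssim\eps$, part (1) follows.

\emph{Part (2).} Call a pair \emph{$j$-close} if both states lie in $G_\star$ and the relevant condition below holds.
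\begin{itemize}
\item For $j=0$: the states are equal.
\item For $1\le j\le n$: $\|x-y\|\le3aj\sigma$.
\item For $j=n+i$ with $1\le i\le n$: there are points $x^\circ,y^\circ$ within distance $(n-i)a\sigma$ of $x,y$ respectively, such that $\Psi_i(x^\circ,y^\circ)\le a^{i+1}\sigma$.
\end{itemize}
We show by induction that $\Test_j$ accepts a $j$-close pair with probability at least $1-a$. The case $j=0$ is immediate.

Consider one trial. By Lemmas~\ref{lem:core} and~\ref{lem:coupling}(2), with probability at least $1-8a$ both new states lie in $G_\star$, the candidate's move is regular, and
\begin{equation}\label{eq:track}
\|x'-\Phi(\widetilde x)\|\le a\sigma,\qquad\|y'-\Phi(y)\|\le a\sigma .
\end{equation}
Work on this event. The candidate's transition is then balanced.

Suppose that $j\le n$. If $\|x-y\|\le5a\sigma$, then $\widetilde x=y$ and the new states are equal. Otherwise $j\ge2$, and \eqref{eq:track} with Lemma~\ref{lem:coupling}(1) gives
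\[
\|x'-y'\|\le\|x-y\|-5a\sigma+2a\sigma\le3a(j-1)\sigma .
\]
In both cases the new pair is $(j-1)$-close.

Suppose that $j=n+i$. The points $\Phi(x^\circ),\Phi(y^\circ)$ are within $(n-i+1)a\sigma$ of $x',y'$. The unconditional mean of $\Psi_{i-1}(\Phi(x^\circ),\Phi(y^\circ))$ is $\Psi_i(x^\circ,y^\circ)$. By Markov's inequality, this quantity is at most $a^i\sigma$ outside a further event of probability $a$. The new pair is then $(j-1)$-close. When $i=1$, this uses $\|x'-y'\|\le(2n+1)a\sigma\le3an\sigma$.

Each trial therefore succeeds with probability at least $1-10a=0.99$, which completes the induction.

We may assume $\eps\le a^2$. The choice of $n$ gives $\sqrt d\,\eps^n\le\eps^{(n+4)/2}\le a^{n+4}$. By Lemma~\ref{lem:coupling}(3), a pair drawn from $\bar\mu\otimes\bar\mu$ fails to be $2n$-close with probability at most $a^3+O(\eps)\le a^2$. So, for $z$ outside a set of $\bar\mu$-measure at most $a$, the conditional probability of this failure is at most $a$. For such $z$ the test rejects with probability at most $2a$.
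\end{proof}

\subsection{Proof of the sampling theorem}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Put $\Lambda=e^{2J+3}$ and $\beta=\eps e^{-3J-4}$. For a fixed state $z$, apply Lemma~\ref{lem:vote} to the $\{0,1\}$-valued procedure $x\mapsto\Test_{2n}((x,V(x)),z)$, and call the result $\mathsf{Member}(z)$. By Lemma~\ref{lem:test}, it accepts each $z\notin S$ with probability at most $\beta$. Outside a set of $\bar\mu$-measure at most $a$, it accepts with probability at least $1-\beta$.

One \emph{attempt} has three steps.
\begin{enumerate}
\item Run the learned process from $\gamma$ at time $T$ to a point $y$ at time $b$. Let $\pi$ be the path and $R(\pi)$ its joint density. Draw $v\sim\Pi(y,\cdot)$ and set $z=(y,v)$.
\item Continue with probability $\min\{1,\,e^vF(\pi\mid y)/(\Lambda R(\pi))\}$. Otherwise the attempt fails.
\item The attempt succeeds if $\mathsf{Member}(z)$ accepts.
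\end{enumerate}
The algorithm makes $\lceil e^{3J+4}\log(1/\eps)\rceil$ independent attempts. It outputs $\Finish(y)$ for the first successful one, and outputs $0$ if there is none. Since $J\lesssim1+\log M$ and $n\lesssim1+\log d$, the running time is polynomial.

The pairs $(\pi,v)$ that survive step 2 have density $\min\{R(\pi),e^vF(\pi\mid y)/\Lambda\}$ against $\mathrm d\pi\,\Pi(y,\mathrm dv)$. Integrating out the rest of the path shows that
\begin{equation}\label{eq:dom}
\Pr(\text{step 2 is survived and }z\in A)\le\frac{e^c}{\Lambda}\,\nu(A)\qquad\text{for every }A .
\end{equation}

We next bound the success probability $\alpha$ of an attempt from below. Consider the event that $z\in G$ and $\mu(y)F(\pi\mid y)\le e^{J+2}R(\pi)$. Under the true law $\mu(y)F(\pi\mid y)\dd\pi\,\Pi(y,\mathrm dv)$, it has probability at least $1-\kappa-O(\eps)$. This follows from Lemma~\ref{lem:disc}, \eqref{eq:ratio} and $\psi(J+2)\ge J+1$. On this event $e^vF\le\Lambda R$, so the surviving density is at least $e^{c-3a}/\Lambda$ times the true one. Therefore
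\[
\alpha\ge\frac{e^{c-3a}}{\Lambda}\bigl(1-\kappa-a-O(\eps)\bigr)(1-\beta)\ge\frac{e^c}{2\Lambda}\ge e^{-3J-4}.
\]
In particular, all attempts fail with probability at most $\eps$.

Now consider the law of $z$ given success. By \eqref{eq:dom}, it is at most $2\nu$. Its restriction to $G$ is thus at most $3\bar\mu$. Its mass on $S\setminus G$ is $O(\eps)$ by Lemma~\ref{lem:closure}. Its mass outside $S$ is at most $\beta/\alpha\le\eps$. So the law of $y$ is the sum of a measure bounded by $3\mu$ and a measure of mass $O(\eps)$. For every $f:\RR^d\to[0,1]$, Lemma~\ref{lem:finish} now gives
\[
|\EE_qf-\EE_pf|\le3\,\EE_{y\sim\mu}\bigl|\EE[f(\Finish(y))\mid y]-\EE_pf\bigr|+O(\eps)\lesssim\eps\sqrt b .
\]
The algorithm does not depend on $f$, so this bounds $\TV(p,q)$.
\end{proof}

\section{Lower bounds}\label{app:lower}

Both examples have identity covariance, so $K=1$ and $b=1$. Let $\widehat p_T$ be the law of $Y_T$ for the uncorrected sampler
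\[
\mathrm dY_u=\bigl(Y_u+2\widehat s_{T-u}(Y_u)\bigr)\dd u+\sqrt2\dd W_u,\qquad Y_0\sim\normal(0,I_d).
\]

\begin{proposition}[The uncorrected sampler fails]\label{prop:plain}
Let $\eta$ be sufficiently small, $d$ sufficiently large, and $p=\normal(\sqrt d\,e_2,I_d)$. There is a score estimate, Lipschitz in space, that is exact for $t\le3$ and has $L^2$ error $\eta$ for $t>3$, such that
\[
\inf_{T>0}\TV(\widehat p_T,p)\gtrsim\min\{1,\eta^2\log d\}.
\]
\end{proposition}

\begin{proof}
Let $\phi$ be the standard normal density and $F_\phi$ its distribution function. For $\theta\ge1$, let $\chi$ be $0$ below $\theta-1/\theta$, equal to $1$ above $\theta$, and linear in between. For $t>3$, add $100x_1\chi(x_1)e_1$ to the true score. The squared error is of order $\theta\phi(\theta)$. Choose $\theta$ so that it equals $\eta^2$.

The second coordinate of the output is $\normal((1-e^{-2T})\sqrt d,1)$. This gives constant error if $T\le\frac14\log d$. Assume from now on that $T>\frac14\log d$, and consider the first coordinate.

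This coordinate dominates a stationary Ornstein--Uhlenbeck process with the same noise. Let $\tau$ be the first time that the latter is at least $\theta$. The one-dimensional hitting time formula gives
\[
\EE\tau=\int_{-\infty}^\theta\frac{F_\phi(y)^2}{\phi(y)}\dd y\lesssim\frac1{\theta\phi(\theta)}\lesssim\eta^{-2}.
\]
Stationarity gives $\Pr(\tau\le mu)\le m\Pr(\tau\le u)$ for every integer $m\ge1$. Also $\Pr(\tau\le2\EE\tau)\ge\frac12$. So the first coordinate is at least $\theta$ at some time before $T-5$ with probability $\Omega(\min\{1,\eta^2\log d\})$.

Restart at the first such time. Until time $T-3$, the drift is at least $-\theta$ everywhere and at least $199\theta$ above $\theta$. With constant probability, the process therefore exceeds $\theta+1/\theta$ after a further time $\theta^{-2}$. With probability $1-e^{-1}$, the subsequent noise satisfies $\sqrt2W_u>-1/\theta-\theta u$ for all $u$. On these events the process stays above $\theta+198\theta u$, so it is at least $199\theta$ at time $T-3$. Since $199e^{-3}>1$, it then ends above $\theta$ with probability at least $\frac12$.

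We conclude that $\widehat p_T(x_1\ge\theta)\gtrsim\min\{1,\eta^2\log d\}$, while $p(x_1\ge\theta)\le\eta^2$.
\end{proof}

\begin{proposition}[Above the threshold]\label{prop:above}
For every $\eps>0$, there are two unit-variance Gaussians on $\RR$ at total variation distance at least $0.99$ and one score estimate that is $(\eps,\sqrt3)$-accurate for both.
\end{proposition}

\begin{proof}
Take $\normal(\pm\theta,1)$, and let $\widehat s_t(x)=-x+m\tanh(mx)$ with $m=e^{-t}\theta$. This is the score of their equal mixture. Since $(1-\tanh u)^2\le4e^{-u}$, the squared error under either target is at most
\[
4m^2\,\EE_{x\sim\normal(m,1)}e^{-mx}=4m^2e^{-m^2/2}\le8/e<3 .
\]
As $\theta\to\infty$, the bound $4m^2e^{-m^2/2}$ tends to zero uniformly over $t\le3$, and the distance between the targets tends to $1$.
\end{proof}

\end{document}
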